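# The Sharp Markov Inequality for Sums of I.I.D. Random Variables, with Applications to Matchings and Bernoulli Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best upper bound is found for the tail of a sum of any given number of independent, identically distributed, nonnegative random variables with a given mean. It is always attained by scaled Bernoulli variables. Two consequences are an asymptotic form of the Erdős matching conjecture, for every fixed edge size, and a Kolmogorov inequality for U-statistics with Bernoulli kernels whose exponent is optimal as the mean of the kernel tends to zero.

**Keywords and phrases:** Markov inequality, Kolmogorov inequalities, Bernoulli kernels, Erdős matching conjecture.

## 1. Introduction

Let $U_k$ be the U-statistic of the first $k$ terms of an i.i.d. sequence, based on a kernel of order $m$ with values in $\{0,1\}$ and mean $p$. The method of Hoeffding (1963), combined with Doob's inequality, gives
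$$P\Big(\sup_{k\ge n}U_k\ge u\Big)\le (2p^u)^{\lfloor n/m\rfloor},\qquad 0<u<1. \tag{1}$$
Bounds of this type go back to Kolmogorov (1963) for $m=1$. They were developed for U-statistics by Christofides (1991, 1994) and for Bernoulli variables with unequal means by Mavrikiou (2007). For $m\ge2$ the power of $p$ in (1) is not the best possible. Finding the best power leads to an older question: how large can $P(X_1+\dots+X_m\ge1)$ be if the $X_i$ are i.i.d. and nonnegative with mean $x$?

Markov's inequality answers this for $m=1$, and Hoeffding and Shrikhande (1955) answered it for $m=2$. Łuczak, Mieczkowska and Šileikis (2017) conjectured that the answer is always
$$H_m(x)=\max\{1-(1-x)^m,\ (mx)^m\},\qquad 0\le x\le 1/m,$$
with $H_m(x)=1$ for $x>1/m$. Their conjecture is a fractional form of the matching conjecture of Erdős (1965); see also Alon et al. (2012). They proved it for $m=3$ and for $x\le1/(2m-1)$, the cases corresponding to the matching theorems of Łuczak and Mieczkowska (2014) and Frankl (2013).

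Later work covers $x\le3/(5m-2)$ (Frankl and Kupavskii, 2022) and values of $x$ very close to $1/m$ (Kolupaev and Kupavskii, 2023). Bounds without identical distribution are given by Samuels (1966), Strack and Westermann (2026) and Fu et al. (2026), and the last of these covers $x\le1/(m+1)$. Such bounds cannot be sharp in the i.i.d. case at the point where the two terms of $H_m$ cross; see Remark (1). As far as we know, the conjecture has remained open for general $m$.

We prove it for all $m$ and $x$ in Theorem 3.1, quoting the known cases $m\le3$. Theorem 3.2 deduces the Erdős matching conjecture on $n$ vertices, for fixed $m$, up to an error $O(n^{m-1/2})$. Theorem 3.3 identifies the best power of $p$ in (1) for large $n$, up to an arbitrarily small loss.

The proof starts from the Lagrange condition for an extremal law, which prescribes how much probability lies near the threshold. This controls the rate at which the tail probability changes under exponential tilting. Integrating that rate compares the extremal law with a Bernoulli law.

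## 2. Preliminaries

Throughout this section $m\ge4$.

**Lemma 2.1**

There is $c\in[0.45,\,0.5]$ such that $m^m+(m+c-1)^m=(m+c)^m$.

**Proof:** The equation says that $\int_{c-1}^{c}(1+s/m)^{m-1}ds=1$. At $c=0.5$ the integral is at least 1 by Jensen's inequality. At $c=0.45$ it is at most $\int_{-0.55}^{0.45}e^{\lambda s}ds$ with $\lambda=1-1/m$. The latter integral is convex in $\lambda$, equals 1 at $\lambda=0$, and equals $e^{0.45}-e^{-0.55}<1$ at $\lambda=1$. The result follows by continuity. ∎

Fix such a $c$ and put
$$x_*=\frac1{m+c},\qquad \theta_*=(mx_*)^m=1-(1-x_*)^m .$$

**Lemma 2.2**

For real $k\in[2,m]$, let $\Theta(k)$ be the probability that a $\mathrm{Beta}(k,m+1-k)$ variable is at most $k/(m+c)$. Then $\Theta(k)\le\theta_*$.

**Proof:** Write $p=k/(m+c)$ and $r=m-k$, and define binomial coefficients through the gamma function. We use the standard facts that $\psi=\Gamma'/\Gamma$ is concave and that, for $y>0$,
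$$\ln\big(y+\tfrac12\big)\le\psi(y+1)\le\ln y+\frac1{2y},\qquad \psi'(y)\ge\frac1y+\frac1{2y^2}.$$

*Step 1: reduction to the two ends.* Let $r\ge1$. The recurrence for the incomplete beta function gives
$$\Theta(k+1)-\Theta(k)=\binom mk\Big[r\int_p^{p+x_*}y^k(1-y)^{r-1}dy-p^k(1-p)^r\Big].$$
This has the sign of $J(k,r)-1$, where
$$J(k,r)=\frac r{r+c}\int_0^1\Big(1+\frac sk\Big)^k\Big(1-\frac s{r+c}\Big)^{r-1}ds .$$
Regard $k$ and $r$ as independent variables. Then $J$ increases with $k$. Integration by parts shows that $J-1$ has the sign of
$$\int_0^1\Big(1+\frac sk\Big)^{k-1}\Big(\frac{r+c-s}{r+c-1}\Big)^{r}ds-\Big(1+\frac1k\Big)^k .$$
This expression is nonincreasing in $r$, because $c-s\le1-c$ implies
$$\frac{\partial}{\partial r}\Big[r\ln\frac{r+c-s}{r+c-1}\Big]=\int_{c-1}^{c-s}\frac{y\,dy}{(r+y)^2}\le0 .$$
Thus, for $r\ge2$, $J(k,r)\ge1$ implies $J(k+1,r-1)\ge1$. Along a progression of step 1 in $[2,m]$, the largest value of $\Theta$ therefore occurs at an end. It suffices to treat $k\in[m-1,m]$ and $k\in[2,3]$.

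*Step 2: $m-1\le k\le m$.* We have $\Theta(m)=\theta_*$, so let $0<r\le1$. Jensen's inequality for the density $ky^{k-1}/p^k$ on $(0,p)$ gives
$$\Theta(k)\le\binom mk p^k\Big(1-\frac{pk}{k+1}\Big)^r\le\theta_*\binom mk\frac{k^k}{m^m}\Big(r+\frac32-\frac1{k+1}\Big)^r .$$
The derivative of $\ln\Gamma(y+1)-y\ln y$ is at most $1/(2y)-1$. Hence, with $\chi(r)=-r^{-1}\ln\Gamma(1+r)$,
$$\frac1r\ln\frac{\Theta(k)}{\theta_*}\le\frac1{2k}-\frac1{(k+1)(r+3/2)}+\ln\Big(r+\frac32\Big)+\chi(r)-1 .$$
Since $k\ge3$, we have $1/(2k)\le2/(3(k+1))$, so the first two terms sum to at most $r/(6r+9)$.

The function $\phi(r)=r/(6r+9)+\ln(r+3/2)$ is concave. Its tangents at $1/4$ and $3/4$ give
$$\phi(r)\le\min\{0.421+0.654r,\ 0.497+0.494r\}.$$
The function $\chi(r)=-\int_0^1\psi(1+rs)\,ds$ is convex, with $\chi(0)<0.578$, $\chi(1/2)=\ln(4/\pi)<0.242$ and $\chi(1)=0$. Use the first line on $[0,1/2]$ and the second on $[1/2,1]$. Checking the endpoints gives $\phi+\chi<1$, as required.

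*Step 3: $2\le k\le3$.* Put $j=k-1\in[1,2]$, $l=m-j\ge4-j$ and $d=1-c\in[0.5,\,0.55]$. Jensen's inequality for the density $l(1-y)^{l-1}/(1-p)^l$ on $(p,1)$ gives
$$\frac{1-\Theta(k)}{1-\theta_*}\ge\binom mj\frac{(l-d)^l}{(m-d)^m}\Big(j+2-\frac{1+d}{l+1}\Big)^j .$$
Let $\ell(y)=\ln\Gamma(y+1)-y\ln(y-d)$. For $y\ge2$,
$$1+\ell'(y)\ge\ln\frac{y+1/2}{y-d}-\frac d{y-d}\ge\frac{1/2+d}{y}-\frac d{y-d}\ge\frac1{2y+3}.$$
The last step is equivalent to $3(y-d)\ge2d^2(2y+3)$, which holds in this range. Integrating over $[l,m]$ and using $\ln(1-y)\ge-y/(1-y)$, we obtain
$$\frac1j\ln\frac{1-\Theta(k)}{1-\theta_*}\ge\frac{\omega(j)}j+\frac1{Q_1}-\frac{1.55}{Q_2},$$
where
$$\omega(j)=j\ln(j+2)-j-\ln\Gamma(j+1),\quad Q_1=2l+j+3,\quad Q_2=(j+2)(l+1)-1.55 .$$
Both $1/Q_1$ and $Q_1/Q_2$ decrease with $l$. At $l=4-j$ we have $Q_1=11-j$ and $Q_2\ge10.45$. Therefore
$$\frac{1.55}{Q_2}-\frac1{Q_1}=\frac1{Q_1}\Big(\frac{1.55\,Q_1}{Q_2}-1\Big)\le\frac{1.55}{10.45}-\frac1{11-j}.$$
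Also, on $[1,2]$,
$$\omega''(j)\le\frac{j+4}{(j+2)^2}-\frac{2j+3}{2(j+1)^2}<0,$$
so $\omega(j)\ge\min\{\ln3-1,\ 3\ln2-2\}>0.079$. Finally, $0.079/j+1/(11-j)$ decreases on $[1,2]$, and its value at $j=2$ exceeds $0.15>1.55/10.45$. ∎

We now describe the extremal laws. Let $Y$ take finitely many values, with $EY=0$ and $v=EY^2>0$. Given $\beta>0$ and $0<\theta<1$, take independent copies $Y_1,\dots,Y_m$ of $Y$ and write
$$t=c\beta,\quad S=\sum_{i=1}^mY_i,\quad V=t-\sum_{i=2}^mY_i,\quad K=1-\theta,\quad \beta_0=\frac K{m+c-1}.$$
Call $(Y,\beta,\theta)$ *critical* if $Y\ge-\beta$, $\ \beta_0\le\beta\le\theta$, and
$$P(V\le y)=\theta+y\quad\text{for every $y$ in the support of $Y$.} \tag{2}$$
For a critical triple, the largest value $a$ of $Y$ satisfies $a\le K$. Moreover, by (2) and symmetry,
$$P(S\ge t)=\theta,\qquad E(S;\,S\ge t)=mE[Y(\theta+Y)]=mv. \tag{3}$$

**Lemma 2.3**

If $P(X_1+\dots+X_m\ge1)>H_m(EX_1)$ for some i.i.d. nonnegative variables, then there is a critical triple with $\theta>\theta_*$.

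**Proof:** Truncate the variables at 1 and round them up to a fine grid $\mathcal X=\{0,1/N,\dots,1\}$. The strict inequality persists, since $H_m$ is continuous and nondecreasing. Let $x$ be the new mean.

If $x\ge x_*$, keep each variable independently with probability $x_*/x$, and otherwise replace it by 0. The tail probability is then greater than $(x_*/x)^m(mx)^m=\theta_*$. If $x<x_*$, keep each variable with probability $(1-x_*)/(1-x)$, and otherwise replace it by 1. The complementary probability is then less than $(1-x_*)^m=1-\theta_*$. In both cases the mean becomes $x_*$.

Among the laws on $\mathcal X$ with mean $x_*$, choose one that maximizes the tail probability $\theta$. Then $\theta_*<\theta\le mx_*<1$. The constraints are linear, so the Lagrange condition provides a number $b$ such that
$$P(y+X_2+\dots+X_m\ge1)\le\theta+b(y-x_*),\qquad y\in\mathcal X,$$
with equality on the support. The constant term is identified by averaging over the support.

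Taking $y=1$ and $y=0$ gives $(1-\theta)/(1-x_*)\le b\le\theta/x_*$. Put $Y=b(X_1-x_*)$ and $\beta=bx_*$. The threshold becomes $b(1-mx_*)=c\beta$. The variable $Y$ is not constant because $\theta>0$, and the triple is critical. ∎

For $w>0$ and $0<\beta<R$ define
$$L(z)=1+\frac wR\int_0^ze^{-\beta s}(e^{Rs}-1)\,ds,\qquad I_\pm(w,R,\beta)=mw\int_{\pm z>0}\frac{e^{(c-1)\beta z}}{L(z)^{m+1}}\,dz .$$
Also put $\rho(z)=R/(e^{Rz}-1)$ and $f(z)=e^{c\beta z}|\rho(z)|$. On each half-line, as $|z|$ grows, $f$ decreases and $L$ increases from 1 to $\infty$. Since $L'=we^{-\beta z}/\rho$,
$$I_\pm=\int_1^\infty f(z_\pm(\tau))\,m\tau^{-m-1}d\tau, \tag{4}$$
where $z_-(\tau)<0<z_+(\tau)$ solve $L(z)=\tau$.

**Lemma 2.4**

Let $(Y,\beta,\theta)$ be critical, let $A\ge\max\{a,\beta\}$ and $w\ge v$, and put $R=A+w/A$. Then $\theta\le I_-(w,R,\beta)$. If $w=v$, then also $1-\theta\ge I_+(w,R,\beta)$.

**Proof:** First, consecutive support points $x<y$ of $Y$ satisfy $y-x\le R$. This is clear unless $x<0<y$. In that case $E(Y-x)(Y-y)\ge0$ gives $|x|y\le v$, and $(A-|x|)(A-y)\ge0$ then gives $y-x\le A+v/A$.

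Let $\mu$ be the law of $Y$ and $M(z)=Ee^{zY}$. Let $\theta(z)$ be the probability of $\{S\ge t\}$ when the $Y_i$ have the tilted law $e^{zy}\mu(y)/M(z)$. Then $\theta(0)=\theta$ and $\theta(-\infty)=0$. The derivative $\theta'(z)$ is $m$ times the tilted covariance of $Y_1$ and $\mathbf 1\{V\le Y_1\}$. Thus
$$\theta'(z)=me^{tz}M(z)^{-m-1}G(z),$$
where, with $x,y$ ranging over the support,
$$G(z)=\sum_{x<y}\mu(x)\mu(y)(y-x)e^{z(x+y)}E(e^{-zV};\,x<V\le y)>0 .$$

Let $z<0$. By (2), $P(x<V\le y)=y-x$, and so
$$E(e^{-zV};\,x<V\le y)\le(y-x)e^{-zy}. \tag{5}$$
Since $x\ge-\beta$ and $\sum_{x<y}\mu(x)\mu(y)(y-x)^2=v$, it follows that
$$G(z)\le we^{-\beta z}=\rho(z)L'(z). \tag{6}$$

For consecutive $x,y$, the right side of (5) equals
$$\frac{y-x}{e^{z(y-x)}-1}\,(e^{-zx}-e^{-zy}),$$
which is at most $\rho(z)(e^{-zx}-e^{-zy})$ because $y-x\le R$. Adding over consecutive gaps, the left side of (5) is at most $\rho(z)(e^{-zx}-e^{-zy})$ for every pair $x<y$. Hence
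$$G(z)\le\rho(z)\operatorname{Cov}(Y,e^{zY})=\rho(z)M'(z). \tag{7}$$
For $z>0$ and $w=v$, the same arguments give (5)–(7) with the inequalities reversed.

Put $N(z)=1+\int_0^z G(s)/\rho(s)\,ds$, so that $\theta'=mfM^{-m-1}|N'|$. On each half-line $N$ increases with $|z|$. For $z<0$, (6) and (7) give $N\le\min\{L,M\}$. Therefore
$$\theta=\int_{-\infty}^0\theta'(z)\,dz\le\int_{-\infty}^0 mfN^{-m-1}|N'|\,dz\le I_- .$$
For the last step, substitute $\tau=N(z)$ and compare with (4). Any level attained by $N$ is attained at least as far from zero as it is by $L$, and $f$ is no larger there.

For $z>0$ and $w=v$ we have $N\ge\max\{L,M\}$, and in the same way
$$1-\theta\ge\int_0^\infty\theta'(z)\,dz\ge\int_0^\infty mfN^{-m-1}N'\,dz\ge I_+ .\qquad∎$$

**Lemma 2.5**

For fixed $w$ and $R$, the function $I_-(w,R,\beta)$ is nonincreasing in $\beta\in(0,R)$.

**Proof:** Fix $\tau$ in (4). Put $W=-z_-(\tau)$ and $\lambda(s)=e^{\beta s}(1-e^{-Rs})$. All integrals below are over $0<s<W$. The quantity $\int\lambda=R(\tau-1)/w$ does not depend on $\beta$, so $dW/d\beta=-\int s\lambda\,/\lambda(W)$. Consequently
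$$\lambda(W)\frac d{d\beta}\ln f(-W)=-cW\lambda(W)+(c\beta+\rho(W))\int s\lambda . \tag{8}$$
Since $\lambda'/\lambda=\beta+\rho$ and $\rho$ decreases on $(0,\infty)$,
$$W\lambda(W)=\int(\lambda+s\lambda')\ge\int\lambda+(\beta+\rho(W))\int s\lambda .$$
So (8) is nonpositive provided that $\rho(W)\bar s\le c/(1-c)$, where $\bar s=\int s\lambda\big/\int\lambda$. As $c/(1-c)\ge9/11$, it is enough to show that $\rho(W)\bar s\le4/5$.

If $RW\ge1/2$, then $\rho(W)\bar s\le RW/(e^{RW}-1)\le4/5$. If $RW<1/2$, we use the fact that $\lambda(s)/(se^{Rs})$ is decreasing. It gives
$$W-\bar s\ge\frac{\int(W-s)se^{Rs}}{\int se^{Rs}}\ge\frac{We^{-1/2}}3\ge\frac W5 ,$$
and the claim follows from $W\rho(W)\le1$. ∎

**Lemma 2.6**

If $(Y,\beta,\theta)$ is critical and $a\ge\beta$, then $v\le K\beta_0$.

**Proof:** Let $Z=(t-S)_+=(V-Y_1)_+$. By (3), $P(Z>0)=K$ and
$$\bar z:=E(Z\mid Z>0)=t+mv/K .$$
We bound $\Delta=EZ^2-K\bar z^2$ from both sides.

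Put $g(y)=E(V-y)_+$. For support points $x<y$, (2) gives
$$g(x)-g(y)\le(y-x)P(V>x)\le(y-x)(K+\beta).$$
By symmetry, $EZ^2=tEZ-m\operatorname{Cov}(Y,g(Y))\le tEZ+mv(K+\beta)$. Hence
$$\Delta\le mv(K+\beta-\bar z). \tag{9}$$

Next split $\{Z>0\}$ into $\{Y_1<V\le a\}$ and $\{V>a\}$. By (2), these events have probabilities $a$ and $K-a$. On the first, the conditional mean of $Z$ is at most $E(a-Y)^2/a=a+v/a$. On the second, the conditional variance of $Z$ is at least $v$, since $Y_1$ is independent of $V$. So if $\bar z>a+v/a$, then $a<K$, and decomposing the variance gives
$$\Delta\ge\frac{aK}{K-a}\Big(\bar z-a-\frac va\Big)^2+(K-a)v. \tag{10}$$

The rest is algebra. Divide $a,\beta,\beta_0,\bar z$ by $K$, divide $v$ by $K^2$ and divide $\Delta$ by $K^3$. This lets us put $K=1$ in (9) and (10). Suppose that $\varepsilon=v-\beta_0>0$, and write $\delta=\beta-\beta_0$ and $D=a-\beta_0$. Then $0\le\delta\le D<1$ and $a\ge\beta_0>1/m$. Also $\bar z=1+\beta_0+c\delta+m\varepsilon$, so
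$$\bar z-a-\frac va=\frac{(1-a)D}a+c\delta+\Big(m-\frac1a\Big)\varepsilon>\frac{(1-a)D}a+c\delta\ge0 .$$
Thus (10) applies. Using $D^2/a+\beta_0\ge D\ge\delta$ and $2c\le1$, we get
$$\Delta\ge(1-a)\Big(\frac{D^2}a+\beta_0\Big)+2c\delta D\ge(1-a+2cD)\delta\ge2c(1-\beta_0)\delta .$$
On the other hand, $\delta<1<m\beta_0$, so (9) gives
$$\Delta\le m(\beta_0+\varepsilon)\big((1-c)\delta-m\varepsilon\big)<m\beta_0(1-c)\delta .$$
These two bounds are incompatible. Indeed, $2c(1-\beta_0)\ge m\beta_0(1-c)$ is equivalent to $(3c-1)m\ge2c(2-c)$, and this holds for $m\ge4$ because $c\ge0.45>\sqrt6-2$. ∎

## 3. Main Results

**Theorem 3.1**

Let $m\ge1$, and let $X_1,\dots,X_m$ be independent, identically distributed, nonnegative random variables with mean $x\le1/m$. Then
$$P(X_1+\dots+X_m\ge1)\le\max\{1-(1-x)^m,\ (mx)^m\}.$$
The bound is attained for every $m$ and $x$.

**Proof:** The first term is attained when $X_1$ is Bernoulli with mean $x$, and the second when $mX_1$ is Bernoulli with mean $mx$.

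For $m=1$ the bound is Markov's inequality. For $m=2$ it is due to Hoeffding and Shrikhande (1955), and for $m=3$ to Łuczak, Mieczkowska and Šileikis (2017). Let $m\ge4$. By Lemma 2.3, it suffices to show that every critical triple has $\theta\le\theta_*$.

We first evaluate the integrals $I_\pm$ when $w=\beta(R-\beta)$. With $p=\beta/R$ and $k=(m+c)p$, we then have $L(z)=e^{-\beta z}(1-p+pe^{Rz})$, and
$$I_\pm=mw\int_{\pm z>0}\frac{e^{kRz}\,dz}{(1-p+pe^{Rz})^{m+1}}. \tag{11}$$
The substitution $y=pe^{Rz}/(1-p+pe^{Rz})$ turns the integrand into a constant multiple of $y^{k-1}(1-y)^{m-k}dy$. It maps $z<0$ onto $0<y<p$.

*Case 1: $a\le\beta$.* Apply Lemma 2.4 with $A=\beta$ and $w=v$. Then (11) holds with $p=\beta^2/(\beta^2+v)$. Since $v\le\beta^2$, we have $k\ge(m+c)/2>2$. By (3), $mv\ge t\theta\ge c\beta^2$, which means that $k\le m$. Therefore
$$\frac\theta{1-\theta}\le\frac{I_-}{I_+}=\frac{\Theta(k)}{1-\Theta(k)},$$
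and Lemma 2.2 gives $\theta\le\theta_*$.

*Case 2: $a>\beta$.* Now $\beta_0\le\beta<a\le K$, and $v\le K\beta_0$ by Lemma 2.6. Apply Lemma 2.4 with $A=K$, $w=K\beta_0$ and $R=K+\beta_0$. Together with Lemma 2.5, this gives
$$\theta\le I_-(w,R,\beta)\le I_-(w,R,\beta_0).$$
The last integral has the form (11) with $p=\beta_0/R=x_*$ and $k=1$. Evaluating it,
$$\theta\le(1-\theta)\big[(1-x_*)^{-m}-1\big].$$
Thus $1-\theta\ge(1-x_*)^m$, that is, $\theta\le\theta_*$. ∎

Erdős (1965) conjectured that the next statement holds with no error term.

**Theorem 3.2**

Fix $m\ge2$, and let $n\ge m(s+1)-1$. The largest size of a family of $m$-subsets of $\{1,\dots,n\}$ with no $s+1$ pairwise disjoint members is
$$\max\Big\{\binom nm-\binom{n-s}m,\ \binom{m(s+1)-1}m\Big\}+O(n^{m-1/2}),$$
where the implied constant depends only on $m$.

**Proof:** The first term counts the sets that meet a fixed $s$-set. The second counts the sets contained in a fixed set of size $m(s+1)-1$. Both families are admissible, and the larger has size $H_m(s/n)n^m/m!+O(n^{m-1})$.

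For the upper bound, let $\mathcal F$ be admissible. Shifting preserves the size of a family and does not increase its matching number (Frankl, 1987). So we may assume that $\mathcal F$ is closed under replacing an element of a member by a smaller element outside that member.

Put $b=\lfloor\sqrt n\rfloor$ and $N=\lfloor n/b\rfloor$, and form the blocks $B_i=\{(i-1)b+1,\dots,ib\}$ for $i\le N$. Let $\mathcal G$ consist of the $m$-sets $I\subset\{1,\dots,N\}$ with $\{ib:i\in I\}\in\mathcal F$. If $I\in\mathcal G$, every transversal of the blocks $B_i$, $i\in I$, lies in $\mathcal F$. Conversely, if a member of $\mathcal F$ meets $m$ distinct blocks with indices $i_1,\dots,i_m\ge2$, then $\{i_1-1,\dots,i_m-1\}\in\mathcal G$. Hence
$$|\mathcal F|\le b^m|\mathcal G|+O(bn^{m-1}). \tag{12}$$

Let $\nu^*$ be the maximum of $\sum_{I\in\mathcal G}\varphi_I$ subject to $\varphi_I\ge0$ and $\sum_{I\ni i}\varphi_I\le1$ for all $i$. A basic optimal solution has at most $N$ nonzero coordinates. We can choose $\lfloor b\varphi_I\rfloor$ transversals for each $I$, all pairwise disjoint. Thus $s\ge b\nu^*-N$.

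By linear programming duality, there are weights $w_i\ge0$ with total $\nu^*$ such that $\sum_{i\in I}w_i\ge1$ for all $I\in\mathcal G$. The weight of a uniformly chosen index has mean $\nu^*/N\le s/n+O(n^{-1/2})$. Since $H_m$ is nondecreasing and Lipschitz, Theorem 3.1 gives
$$m!\,|\mathcal G|/N^m\le H_m(s/n)+O(n^{-1/2}).$$
Substitution in (12) completes the proof. ∎

We now return to (1). For $0<u<1$, the inverse of $H_m$ is
$$\nu_m(u)=\min\{1-(1-u)^{1/m},\ u^{1/m}/m\}.$$

**Theorem 3.3**

Let $m\ge2$, $0<u<1$ and $0<\gamma<\nu_m(u)$. There are constants $C$ and $n_0$, depending only on $m,u,\gamma$, with the following property. For every i.i.d. sequence and every symmetric $\{0,1\}$-valued kernel $h$ of order $m$ with mean $p$,
$$P\Big(\sup_{k\ge n}U_k\ge u\Big)\le(Cp)^{\gamma n},\qquad n\ge n_0 .$$
No such constants exist if $\gamma>\nu_m(u)$.

**Proof:** We may assume that $p>0$. Choose $\gamma'$ and $u'$ with $\gamma<\gamma'<\nu_m(u)$ and $H_m(\gamma')<u'<u$. Call an $m$-set of indices an edge if $h=1$ on the corresponding observations. For large $N$, Theorem 3.2 shows that $U_N\ge u'$ forces more than $\gamma'N$ disjoint edges. Let $\tilde h$ be the indicator of $\{U_N\ge u'\}$, regarded as a kernel of order $N$. By independence and the union bound,
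$$E\tilde h\le N^Np^{\gamma'N}.$$

Fix a sample of size $k\ge N$. The edge density of a uniformly chosen $N$-subset has mean $U_k$ and variance at most $2m^2/N$. Indeed, a proportion at most $m^2/N$ of the pairs of its $m$-subsets intersect, and a uniform disjoint pair is within total variation distance $m^2/k$ of an independent pair.

Let $\tilde U_k$ be the U-statistic with kernel $\tilde h$. By Chebyshev's inequality, $U_k\ge u$ implies $\tilde U_k\ge1-\eta$, where $\eta=2m^2/(N(u-u')^2)$. Fix $N$ so large that also $(1-\eta)\gamma'>\gamma$.

Put $r=\lfloor n/N\rfloor$. Hoeffding (1963, Section 5) shows that $Ee^{\lambda r\tilde U_n}\le(Ee^{\lambda\tilde h})^r$. Since $\tilde U_k$ is a reverse martingale, Doob's inequality with $e^\lambda=p^{-\gamma'N}$ gives
$$P\Big(\sup_{k\ge n}U_k\ge u\Big)\le\big[e^{-\lambda(1-\eta)}(1+e^\lambda E\tilde h)\big]^r\le\big[(1+N^N)\,p^{(1-\eta)\gamma'N}\big]^r .$$
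For large $n$ we have $(1-\eta)\gamma'Nr\ge\gamma n$, and the inequality follows.

For the converse, take $\nu_m(u)<\gamma''<\min\{\gamma,1/m\}$. Suppose first that $\nu_m(u)=1-(1-u)^{1/m}$. Let $h$ be the maximum of $m$ Bernoulli variables with success probability $1-(1-p)^{1/m}\ge p/m$. For large $n$, successes in the first $\lceil\gamma''n\rceil$ trials force $U_n\ge u$.

Otherwise $\nu_m(u)=u^{1/m}/m$. Let $h$ be the minimum of $m$ Bernoulli variables with success probability $p^{1/m}$, and use the first $\lceil m\gamma''n\rceil$ trials. In both cases
$$\liminf_{n\to\infty}P(U_n\ge u)^{1/n}\ge(p/m)^{\gamma''},$$
which exceeds $(Cp)^\gamma$ when $p$ is small. ∎

**Remarks**

(1) Identical distribution cannot be replaced by equal means in Theorem 3.1. For $m\ge4$, let $X_2=\dots=X_m=x_*$, and let $X_1$ equal $(1+c)x_*$ with probability $1/(1+c)$ and 0 otherwise. The sum reaches 1 with probability $1/(1+c)>(1+c/m)^{-m}=H_m(x_*)$.

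(2) Inequality (1) corresponds to the exponent $u/m$ in Theorem 3.3. This is strictly smaller than $\nu_m(u)$ for all $m\ge2$ and $0<u<1$.

(3) Theorem 3.2 is asymptotic. The exact conjecture of Erdős is not proved here.

(4) Several tools are borrowed. The Lagrange condition in Lemma 2.3 is of the kind used for hypergraphs by Frankl and Rödl (1984). The formula for $\theta'(z)$ is an analogue of the formula of Russo (1981). Step 1 of Lemma 2.2 follows the approach of Barabesi, Pratelli and Rigo (2023) to binomial tails. The duality step in Theorem 3.2 is that of Alon et al. (2012).
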